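# When Do Users Gain from Service Differentiation in Congested Network Markets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet Service Provider (ISP) never loses from being allowed to offer several service classes, and simulations have led to the advice that regulators encourage this practice when capacity is scarce. We ask whether users can gain at every capacity. For uniform user values, and more generally for power distributions, we prove a conservation law. If a unit of capacity can deliver only a bounded value, then the surplus per user, integrated over the size of the market, does not depend on the number of classes. For smooth regular distributions and convex Lipschitz capacity requirements with the same boundedness property, we show that below every capacity at which differentiation is strictly profitable lie capacities at which it strictly lowers user surplus. Users instead gain when capacity is nearly abundant. If the marginal capacity requirement also has a positive slope at the lowest quality, differentiation multiplies user surplus by a factor that tends to $2\sqrt2/3$ as capacity vanishes. For uniform values and convex Lipschitz requirements, users always keep more than a quarter of their single-class surplus, and this constant is sharp.

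## I. Introduction

Users of a network differ in how much they value a fast connection. An ISP can exploit these differences by dividing its capacity among classes with different prices and congestion levels, as in Paris Metro Pricing (PMP) [2]. Zou, Ma, Wang and Xu [1] derived the profit-maximizing menu of such classes under a capacity constraint. They compared it numerically with the best single class and found that the menu raised both profit and user surplus. On this basis they recommended that regulators encourage differentiation when capacity is scarce.

A rule on service classes usually stays in force while the number of users, and hence the capacity per user, changes. This suggests a question: *can differentiation benefit users at every capacity, and if not, where do the gains and losses fall?* A direct comparison is difficult. User surplus is not the ISP's objective, so enlarging the ISP's choice set gives no inequality for it. Moreover, the single-class problem is not concave, and its solution can jump as capacity varies.

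In this work, we compare whole curves of outcomes, indexed by the number of users per unit of capacity. The slope of the ISP's revenue curve is closely tied to the surplus of a user. If the value delivered by a unit of capacity is bounded, the revenue curves with and without differentiation start together and end together, so neither can be steeper throughout. This leads to the following results.

- For distributions with $1-F(\theta)=(1-\theta)^\beta$, including the uniform one, the surplus per user integrated over market size is a fixed fraction of the network's maximal net value throughput. It is therefore independent of the number of classes, for PMP channels, for M/M/1 channels, and for M/M/1 priority queues with a concave discount function (Theorem 1 and Lemma 3).
- For smooth regular distributions and convex Lipschitz capacity requirements with bounded value per unit of capacity, every strictly profitable capacity has below it a set of capacities of positive measure at which users lose (Theorem 2). Unless the requirement is linear, users gain at all capacities just below abundance (Theorem 3).
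- If, in addition, the marginal requirement has a positive slope at the lowest quality, each further class lowers user surplus once capacity is scarce enough. The limiting ratios do not depend on the distribution or the technology (Theorem 4).
- For uniform values and convex Lipschitz requirements, differentiation can multiply user surplus by an arbitrarily large factor, but never by $1/4$ or less. The constant is sharp (Theorem 5).

In the example simulated in [1], the value per unit of capacity is unbounded, and an arbitrarily small perturbation reverses the recommendation at small capacities. Section II reviews earlier work and Section III sets up the model. Section IV locates the users' gains and losses, Section V measures them, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

Mussa and Rosen [5] solved the quality menu of a monopolist with production costs. We write a menu as a stack of separately priced quality increments, following Wilson [6] and Johnson and Myatt [7]. Hermalin and Katz [8] studied the restriction of a monopolist to one product, without an aggregate capacity constraint, and found that total surplus may rise or fall. The losses from finite menus are studied in [6], [9], [10], and the factor $(2k+1)^{-2}$ in Theorem 4 is the one familiar from the uniform-quadratic case of that literature. Power distributions belong to the constant pass-through family of Bulow and Pfleiderer [11]. With constant marginal cost, they make consumer surplus proportional to monopoly profit; see Weyl and Fabinger [12]. Theorem 1 combines this proportionality with an envelope argument [13] in the size of the market.

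For congested services, Gibbens *et al.* [3] analyzed PMP under competition, and Chau *et al.* [4] gave conditions under which it raises profit and social welfare. The closest results on user surplus, apart from [1], concern priority queues. Lariviere [14] related the effect of priorities to the utility model and the distribution of waiting costs. Gershkov and Winter [15] showed that a monopolist's priority service can lower customer surplus, and can raise it by expanding coverage. That either sign is possible is thus known. We show that, in the model of [1] with bounded value per unit of capacity, both signs must occur for one and the same distribution and nonlinear technology, and we determine where they occur. Our law recalls Kleinrock's conservation law for delays [16], which we use in one example. We know of no earlier counterpart for user surplus.

## III. Model

### A. Users and Technology

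We use the model of [1]. A unit mass of users have values $\theta\in[0,1]$ with distribution $F$ and density $f$. A user who pays $p$ for congestion level $q\in[0,1]$ obtains $\theta v(q)-p$, where $v$ decreases from $v(0)=1$ to $v(1)=0$. She may also opt out. Serving her at level $q$ takes capacity $w(q)$, and the ISP has total capacity $C$.

We call $x=v(q)$ the *quality* and $c(x)=w(v^{-1}(x))$ the *capacity requirement*.

**Assumption 1.** The density $f$ is positive and twice continuously differentiable on $[0,1]$. The virtual valuation [17] $G(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)}$ has a unique zero $\theta_0$, and $G'>0$ on $[\theta_0,1]$.

**Assumption 2.** The function $c$ is convex and Lipschitz on $[0,1]$, with $c(0)=0$ and $c(x)>0$ for $x>0$.

Assumption 1 slightly strengthens the regularity required in [1]. We write $c'$ for the right derivative. It is the virtual capacity $h=w'/v'$ of [1], and convexity of $c$ is the monotonicity of $h$ assumed there. An important role is played by
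$$h_0=c'(0)=h(1).$$
Since $\sup_x x/c(x)=1/h_0$, the value per unit of capacity is bounded exactly when $h_0>0$. This holds, for example, whenever $v'(1)$ and $w'(1)$ are finite and nonzero.

### B. Menus as Layers

Let $P(s)=F^{-1}(1-s)$ be the price at which a fraction $s$ of the users buy a unit of quality. The resulting revenue and user surplus are
$$R(s)=sP(s),\qquad S(s)=\int_0^s\big(P(t)-P(s)\big)\,dt .$$
We describe a menu by its *profile* $y$, where $y(x)$ is the mass of users who receive a quality above $x$. Integrals without limits are over $x\in[0,1]$.

**Lemma 1.** *Up to null sets, the profiles of menus are exactly the nonincreasing functions $y:[0,1]\to[0,1]$. A menu has at most $k$ nonempty classes if and only if $y$ takes at most $k$ positive values. Its revenue, user surplus and capacity consumption are*
$$J(y)=\int R(y),\qquad U(y)=\int S(y),\qquad \int c'y .$$

For $k\in\{1,2,\dots,\infty\}$, let $J_k(C)$ be the largest revenue attainable with at most $k$ classes, where $k=\infty$ means no restriction. Let $U_k(C)$ be the user surplus under an optimal menu. Ties are broken by an arbitrary Borel measurable rule. A single class has profile $s\mathbf 1_{[0,\xi)}$, where $\xi$ is its quality and $s$ its market share.

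### C. Optimal Menus

Put $s_0=1-F(\theta_0)$ and $\bar C=s_0c(1)$, the *abundance* threshold of [1]. Under Assumption 1, $R'=G\circ P$ decreases from $1$ to $0$ on $[0,s_0]$, and $R''\le-2\sigma$ there for some $\sigma>0$. Let $D:[0,1]\to[0,s_0]$ be its inverse, extended by $D(z)=0$ for $z>1$.

**Lemma 2.** *Under Assumptions 1 and 2, optimal menus exist and their profiles are at most $s_0$. If $C\ge\bar C$, the optimal profile is the constant $s_0$ for every $k$. If $C<\bar C$, then:*

*a) every optimal single class uses the whole capacity;*

*b) the optimal unrestricted profile is $u=D(\mu c')$, where the shadow price $\mu\in(0,1/h_0)$ is determined by $\int c'u=C$ and decreases in $C$;*

*c) every feasible profile $y\le s_0$ satisfies*
$$J(u)-J(y)\ge\sigma\int(u-y)^2. \tag{1}$$

Part b) is Theorem 1 of [1] in our coordinates. Part c) says that a menu earning nearly the optimal revenue must be close to the optimal menu.

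## IV. User Surplus across Capacities

Capacity $C$ per user is the same as $N=1/C$ users on a network of unit capacity. In this section we hold the network fixed and let $N$ vary.

### A. A Conservation Law

Our first result needs no particular model of congestion, so we state it for a general description of what a network can deliver.

**Definition 1.** A *regime* is a nonempty set $\mathcal A$ of bounded nonincreasing functions $Y:[0,1]\to[0,\infty)$, together with a cost $Z\ge0$ on $\mathcal A$ with $Z(0)=0$. Here $Y(x)$ is the number of users served at a quality above $x$. We require that users can be turned away: if $Y\in\mathcal A$ and $t\ge0$, then $\min\{Y,t\}\in\mathcal A$ and $Z(\min\{Y,t\})\le Z(Y)$. The *net value throughput* is
$$T_{\mathcal A}=\sup_{Y\in\mathcal A}\Big(\int Y-Z(Y)\Big).$$

Facing $N$ users, the ISP chooses $Y\in\mathcal A$ with $Y\le N$ to maximize $N\int R(Y/N)-Z(Y)$. We assume that the maximum, $\Pi_{\mathcal A}(N)$, is attained. We write $U_{\mathcal A}(N)=\int S(Y/N)$ for the resulting surplus per user, averaged over subscribers and non-subscribers. The fixed capacity scenario of [1] has $Z=0$. In its variable capacity scenario, $Z$ is the cost of the capacity used.

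**Theorem 1.** *Let $1-F(\theta)=(1-\theta)^\beta$ with $\beta>0$, and put $\kappa=\beta/(\beta+1)$. For every regime and every $M>0$,*
$$\int_0^M U_{\mathcal A}(N)\,dN=\kappa\,\Pi_{\mathcal A}(M),\qquad\text{and}\qquad\int_0^\infty U_{\mathcal A}(N)\,dN=\kappa\,T_{\mathcal A}.$$

If the population grows at a steady rate, the last integral is the surplus that a typical user accumulates over the life of the network. It depends on the permitted menus only through $T_{\mathcal A}$. The next lemma shows that extra classes do not change $T_{\mathcal A}$ in the usual models.

**Lemma 3.** *The net value throughput is the same for all finite limits $k\ge1$ on the number of classes in each of the following networks.*

*a) Separate channels. A class with $d>0$ users and congestion $q<1$ needs capacity $I(d,q)>0$, where $I$ is nondecreasing in $d$ and $I/d$ is nonincreasing in $d$. Total capacity is either capped or bought at a nondecreasing cost.*

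*b) An M/M/1 queue with preemptive priority classes. The level $q$ is a promised bound on mean sojourn time, and $v$ is concave.*

*When $I(d,q)=d\,w(q)$ and Assumption 2 holds, the statement includes $k=\infty$. With unit capacity, the common value is then $1/h_0$.*

Part a) covers the model of [1], the PMP requirement $I=d/q$ of [3], and M/M/1 channels, for which $I=d+1/q$.

**Corollary 1.** *Let $F$ be as in Theorem 1. Let $\mathcal A\subset\mathcal B$ be regimes with the same cost function and the same finite throughput. For every $M>0$,*
$$\int_0^M(U_{\mathcal B}-U_{\mathcal A})\,dN=\kappa\big(\Pi_{\mathcal B}(M)-\Pi_{\mathcal A}(M)\big)=\int_M^\infty(U_{\mathcal A}-U_{\mathcal B})\,dN\ \ge0 .$$
*In particular, under Assumption 2 with $h_0>0$, for all $k<l\le\infty$,*
$$\int_0^{C}\frac{U_k(t)-U_l(t)}{t^2}\,dt=\kappa\,\frac{J_l(C)-J_k(C)}{C}.$$

The ISP's gain from additional classes at a given capacity thus measures exactly what the users lose, in total, at all smaller capacities.

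Finiteness of the throughput matters. In the variable capacity scenario with $h_0>0$, it holds for any cost that grows faster than linearly, such as the quadratic cost in [1]. With a linear cost, $\Pi_{\mathcal A}(N)$ is proportional to $N$. Theorem 1 then reduces to the known proportionality of surplus and profit, and users gain whenever the ISP does.

### B. General User Distributions

We return to the fixed capacity model under Assumptions 1 and 2. Define
$$\Pi_k(N)=NJ_k(1/N),\qquad \Delta=\Pi_\infty-\Pi_1,\qquad \Phi(s)=R(s)-sR'(s)=\frac{s^2}{f(P(s))}.$$

**Lemma 4.** *The function $\Pi_k$ is locally Lipschitz and nondecreasing, and it tends to $1/h_0$ as $N\to\infty$. Wherever it is differentiable, $\Pi_k'(N)=\int\Phi(y)$ for every optimal $k$-class profile $y$.*

For a general distribution, $\Phi$ is not proportional to $S$. We only have $\Phi'=gS'$, where $g=G'\circ P$ is positive on $[0,s_0]$. However, an approximate law survives, with an error of second order in the distance between the two menus. Let $u_N$ and $y_N=s_N\mathbf 1_{[0,\xi_N)}$ be the optimal unrestricted and single-class profiles at capacity $1/N$. Put $\Gamma(N)=U(u_N)-U(y_N)$.

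**Lemma 5.** *There is a constant $K$, depending only on $F$, such that for almost every $N$,*
$$\big|\Delta'(N)-g(s_N)\,\Gamma(N)\big|\le K\int(u_N+s_N)(u_N-y_N)^2 .$$

By (1), this error is at most a constant times $\Delta/N$. That bound alone would allow $\Delta$ to decay to zero while users never lose. The main step in the next proof is to show that the total error in large markets is negligible compared with $\Delta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $h_0>0$. If $J_\infty(C_0)>J_1(C_0)$, then $U_\infty(C)<U_1(C)$ on a set of capacities $C\in(0,C_0)$ of positive measure.*

Near abundance the sign is the opposite one.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $c$ be nonlinear. As $\varepsilon=\bar C-C$ decreases to $0$,*
$$U_\infty(C)-U_1(C)=\theta_0\left(\frac1{c(1)}-\frac{c(1)}{\int c'^2}\right)\varepsilon+O(\varepsilon^2),$$
*and the coefficient of $\varepsilon$ is positive. The ISP's gain $J_\infty(C)-J_1(C)$ is $O(\varepsilon^2)$.*

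**Corollary 2.** *Let Assumptions 1 and 2 hold with $h_0>0$. If $c$ is linear, differentiation changes nothing. Otherwise it strictly helps users at some capacities and strictly harms them at others. If $c$ is strictly convex, it harms them at arbitrarily small capacities.*

The condition $h_0>0$ cannot be dropped. For uniform values and $c(x)=x^2$ we have $\bar C=1/2$, and Lemma 2 gives
$$U_\infty=\begin{cases}\sqrt{6C}/24,& C\le 1/6,\\ 1/32+3C^2/8,& 1/6\le C\le1/2,\end{cases}\qquad U_1=\begin{cases}\sqrt{3C}/18,& C\le1/3,\\ C^2/2,& 1/3\le C\le1/2.\end{cases}$$
Since $1/32+3C^2/8\ge\sqrt{6C}/24$ by the AM-GM inequality, users gain at every $C<\bar C$.

**Summary of implications:** When the value per unit of capacity is bounded, profitable differentiation cannot benefit users at all capacities. They gain when the network is almost uncongested, and every profitable capacity has smaller ones at which they lose.

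## V. Magnitude of Gains and Losses

### A. Scarce Capacity

A mild smoothness condition makes the loss hold at all small capacities and determines its size. Put $\eta_k=1-(2k+1)^{-2}$ and $\eta_\infty=1$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $c'(x)=h_0+ax+o(x)$ as $x\to0$, with $h_0>0$ and $a>0$. For every $k\le\infty$, as $C\to0$,*
$$U_k(C)\sim\frac1{3h_0^2}\sqrt{\frac{a}{\eta_k f(1)}}\;C^{3/2},\qquad \frac{C}{h_0}-J_k(C)\sim4\,U_k(C).$$
*Hence, for fixed $k<l$, we have $U_l(C)<U_k(C)$ for all sufficiently small $C$. In particular, $U_\infty(C)/U_1(C)\to2\sqrt2/3$.*

In the limit, users lose one unit of surplus for every four units that the ISP gains from additional classes. Total welfare therefore rises while user surplus falls.

The simulations of [1] use $w(q)=(1-q)^2$, for which $h_0=0$. Replacing $w$ by $w+\delta v$, for any $\delta>0$, adds $\delta$ to the virtual capacity and yields a technology covered by Theorem 4. The numerical findings of [1] are consistent with our results, but their conclusion for scarce capacity does not survive this perturbation.

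Losses are not confined to tiny capacities. Table I is a numerical illustration for uniform values and $c(x)=x+x^2$, where $\bar C=1$.

**Table I.** Effect of differentiation on user surplus.

| $C$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 | 0.8 |
|---|---|---|---|---|---|---|---|
| $U_\infty/U_1$ | 0.959 | 0.976 | 0.987 | 1.000 | 1.010 | 1.231 | 1.043 |

### B. Worst-Case Technologies

A regulator may know the distribution of values without knowing the technology. For uniform values, the representative setting of [1], the possible harm can be bounded exactly.

**Theorem 5.** *Let $F$ be uniform and let Assumption 2 hold. If the optimal single class has market share $s$, then*
$$U_\infty(C)\ge\frac{U_1(C)}{4(1-s)^2}>\frac{U_1(C)}4 .$$
*Over all such technologies and capacities, the ratio $U_\infty/U_1$ has infimum $1/4$ and supremum $\infty$. Both are approached by piecewise linear requirements with $h_0>0$.*

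The first bound uses only the market share observed under a single class. For example, if a third of the users subscribe, differentiation leaves them at least $9/16$ of their surplus.

**Summary of implications:** For the technologies of Theorem 4, differentiation costs users about $5.7\%$ of their surplus under extreme scarcity, whatever the distribution. For uniform values and other convex technologies, the loss can approach $75\%$ but cannot reach it.

## VI. Conclusion

We studied how the users' gain from service differentiation varies with capacity. For power distributions and finite throughput, additional classes only move user surplus from larger markets to smaller ones. For smooth regular distributions and convex Lipschitz requirements with bounded value per unit of capacity, the exact law is lost, but the reversal of sign remains. In these markets, user surplus supports differentiation near abundance, and scarcity is not by itself a reason to encourage it.

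Theorem 2 compares a single class with an unrestricted menu. We have not extended it to two finite menus, except in the settings of Corollary 1 and Theorem 4. We also leave open which technologies produce exactly one change of sign.

## Appendix: Technical Proofs

The letter $K$ denotes positive constants that depend only on $F$ and $c$ and may change from line to line.

**Proof of Lemma 1.** We use the standard characterization of menus [1, Lemmas 2–4]. A menu induces a nondecreasing quality choice $X(\theta)$ and the utility $V(\theta)=\int_0^\theta X$, and every nondecreasing $X$ is induced by some menu.

Put $y(x)=\Pr[X(\theta)>x]$. For almost every $\theta$ we have $X(\theta)=\int\mathbf 1\{\theta>P(y(x))\}\,dx$, and this formula produces a nondecreasing $X$ from every nonincreasing $y$. Hence
$$V(\theta)=\int(\theta-P(y))_+,\quad \theta X(\theta)-V(\theta)=\int P(y)\mathbf 1\{\theta>P(y)\},\quad c(X(\theta))=\int c'\,\mathbf 1\{\theta>P(y)\}.$$
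Averaging over $\theta$ gives the three formulas. For a finite menu, the positive values of $y$ correspond to the nonempty classes. ∎

**Proof of Lemma 2.** Optimal profiles exist by Helly's selection theorem and dominated convergence. The function $R$ is strictly increasing on $[0,s_0]$ and strictly decreasing afterwards. Replacing $y$ by $\min\{y,s_0\}$ adds no class, uses no more capacity, and raises revenue unless $y\le s_0$ almost everywhere. If $C\ge\bar C$, the constant $s_0$ is feasible and maximizes $R$ pointwise.

Let $C<\bar C$. If an optimal single class left capacity unused, neither $s$ nor $\xi$ could be profitably increased. Then $s=s_0$ and $\xi=1$, which is infeasible. This proves a).

The map $\mu\mapsto\int c'D(\mu c')$ is continuous, equals $\bar C$ at $0$, is strictly decreasing while positive, and tends to $0$ as $\mu\to1/h_0$. This determines $\mu$. For $y\le s_0$,
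$$R(y)\le R(u)+R'(u)(y-u)-\sigma(y-u)^2\le R(u)+\mu c'(y-u)-\sigma(y-u)^2 .$$
Indeed, $R'(u)=\mu c'$ where $u>0$, and $R'(u)=1\le\mu c'$ where $u=0$. Integrating and using $\int c'y\le C=\int c'u$ gives (1), and with it the optimality of $u$. ∎

**Proof of Theorem 1.** Here $P(s)=1-s^{1/\beta}$, so
$$R(s)=s-s^{1+1/\beta},\qquad S(s)=\frac{s^{1+1/\beta}}{\beta+1}.$$
The expression for $R$ is decreasing on $[s_0,\infty)$, where $s_0=\kappa^\beta<1$. Truncating $Y$ at $s_0N$ therefore shows that the constraint $Y\le N$ can be dropped:
$$\Pi_{\mathcal A}(N)=\sup_{Y\in\mathcal A}\Big[\int Y-Z(Y)-N^{-1/\beta}\int Y^{1+1/\beta}\Big].$$
This function is nondecreasing in $N$ and lies between $0$ and $N$. It is convex in $N^{-1/\beta}$, hence locally Lipschitz. At a point of differentiability, the bracket for any maximizer $Y$ touches it from below, so
$$\Pi_{\mathcal A}'(N)=\frac1\beta\int(Y/N)^{1+1/\beta}=\frac{U_{\mathcal A}(N)}\kappa .$$
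Integration gives the first identity. Exchanging the suprema over $N$ and $Y$ gives $\Pi_{\mathcal A}(N)\to T_{\mathcal A}$, and hence the second. ∎

**Proof of Lemma 3.** Let the classes have loads $d_i$ and congestion levels $q_i$, so that $\int Y=\sum_i d_iv(q_i)$. Truncating $Y$ only lowers loads.

a) Lower loads need no more capacity, so we have a regime. Put $I_i=I(d_i,q_i)$, and choose $j$ to maximize $d_jv(q_j)/I_j$. Let $\lambda=\sum_iI_i/I_j\ge1$. The single class $(\lambda d_j,q_j)$ needs capacity at most $\lambda I_j=\sum_iI_i$. It delivers $\lambda d_jv(q_j)\ge\sum_id_iv(q_i)$.

b) Let the service rate be $\nu$. Index the classes by priority, and put $L_i=d_1+\dots+d_i$ and $d=\sum_i d_i<\nu$. The mean sojourn times are
$$W_i=\frac{\nu}{(\nu-L_{i-1})(\nu-L_i)} .$$
They are nondecreasing in the loads, so we have a regime. A telescoping sum gives Kleinrock's identity $\sum_id_iW_i=d/(\nu-d)$. Since $q_i\ge W_i$, the average $\bar q=\sum_id_iq_i/d$ is at least $1/(\nu-d)$. Thus $(d,\bar q)$ is a feasible single class, and $d\,v(\bar q)\ge\sum_id_iv(q_i)$ by concavity.

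Finally, under Assumption 2, any $Y$ using capacity $C$ satisfies $h_0\int Y\le C$. A single class of quality $x$ with $C/c(x)$ users delivers $Cx/c(x)$, which tends to $C/h_0$ as $x\to0$. ∎

**Proof of Corollary 1.** Subtract the identities of Theorem 1 for the two regimes. For the last statement, use Lemma 3 and substitute $t=1/N$. ∎

**Proof of Lemma 4.** Let $y$ be optimal at $N$, and let $s_0\le N'/N\le1/s_0$. The profile $Ny/N'$ is at most $1$, has the same number of classes, and is feasible at $N'$. Therefore
$$\Pi_k(N')\ge\psi(N'):=N'\int R(Ny/N'),$$
with equality at $N'=N$. The derivative $\psi'(N')=\int\Phi(Ny/N')$ lies in $[0,\max\Phi]$. Applying this with $N$ and $N'$ in both roles shows that $\Pi_k$ is nondecreasing and locally Lipschitz. At a point of differentiability, $\Pi_k'(N)=\psi'(N)$.

Since $R(s)\le s$ and $c'\ge h_0$, we have $\Pi_k\le1/h_0$. A single class of fixed quality $x$ gives, for large $N$,
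$$\Pi_k(N)\ge \frac{x}{c(x)}\,P\Big(\frac1{Nc(x)}\Big).$$
Let $N\to\infty$ and then $x\to0$. ∎

**Proof of Lemma 5.** Drop the subscript $N$, and put $E(t)=\Phi(t)-g(s)S(t)$. By Lemma 4, for almost every $N$,
$$\Delta'-g(s)\Gamma=\int\big(E(u)-E(y)\big).$$
We have $S'(t)=-tP'(t)=t/f(P(t))$ and $\Phi'(t)=-tR''(t)=g(t)S'(t)$. Assumption 1 makes $g$ Lipschitz, so
$$|E'(t)|=|g(t)-g(s)|\,S'(t)\le Kt\,|t-s| .$$
Where $y=s$, integrating from $s$ to $u$ gives $|E(u)-E(s)|\le K(u+s)(u-s)^2$. Where $y=0$, integrating from $0$ to $u$ gives $|E(u)-E(0)|\le K(u+s)u^2$. ∎

**Proof of Theorem 2.** Put $N_0=1/C_0$. By Lemma 2, $C_0<\bar C$. Suppose, for a contradiction, that $\Gamma\ge0$ almost everywhere on $(N_0,\infty)$. Define
$$B(N)=\int u_N(u_N-y_N)^2 .$$
Inequality (1) reads
$$\int(u_N-y_N)^2\le\frac{\Delta(N)}{\sigma N}. \tag{2}$$
Together with Lemma 5, it gives, for almost every $N>N_0$,
$$-\Delta'(N)\le K\Big(B(N)+\frac{s_N\Delta(N)}{N}\Big). \tag{3}$$

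*Step 1: choice of a starting point.* By (2) and (3), $\Delta'\ge-K\Delta/N$, so $N^K\Delta(N)$ is nondecreasing. Hence $\Delta>0$ on $[N_0,\infty)$. By Lemma 4, $\Delta(N)\to0$. Thus $\Delta$ attains its maximum on every half-line $[L,\infty)$ with $L\ge N_0$, and there are arbitrarily large $M$ with
$$0<\Delta(N)\le\Delta(M)\qquad\text{for all }N\ge M. \tag{4}$$

*Step 2: integrability.* Since $\Phi(t)\ge t^2/\max f$, Lemma 4 gives, almost everywhere,
$$\int u_N^2\le K\Pi_\infty'(N),\qquad \int y_N^2=\xi_Ns_N^2\le K\Pi_1'(N).$$
The right sides are integrable on $(N_0,\infty)$, because $\Pi_k\le1/h_0$. As $B\le\int(u_N^2+y_N^2)$, the function $B$ is integrable too.

By Lemma 2a) and convexity, $1/N=s_Nc(\xi_N)\le s_N\xi_Nc(1)$. Hence $s_N/N\le c(1)\xi_Ns_N^2$ is integrable.

The shadow price $\mu_N$ is nondecreasing in $N$ and at most $1/h_0$. For every $L>N_0$,
$$\int_{N_0}^L\frac{\mu_{2N}-\mu_N}{N}\,dN=\int_L^{2L}\frac{\mu_N}N\,dN-\int_{N_0}^{2N_0}\frac{\mu_N}N\,dN\le\frac{\ln2}{h_0}.$$

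Put $K_0=\sup c'/(2\sigma)$ and
$$\epsilon_N=s_N+s_{2N}+K_0(\mu_{2N}-\mu_N).$$
We have shown that $\epsilon_N/N$ is integrable, so
$$e(M):=\int_M^\infty\frac{\epsilon_N}{N}\,dN\longrightarrow0\qquad(M\to\infty).$$

*Step 3: doubling the market.* The function $D$ is $1/(2\sigma)$-Lipschitz, so $u_{2N}\ge u_N-K_0(\mu_{2N}-\mu_N)$ pointwise. Consider a point $x$ with $u_N(x)\ge10\epsilon_N$. There $u_N\ge y_N$, and
$$u_{2N}\ge u_{2N}-y_{2N}\ge u_N-\epsilon_N\ge0.9\,u_N .$$
Since $0.9^{-3}<3/2$, at such a point
$$u_N(u_N-y_N)^2\le u_N^3\le\tfrac32\,u_{2N}(u_{2N}-y_{2N})^2 .$$
At every other point, $u_N(u_N-y_N)^2\le10\epsilon_N(u_N-y_N)^2$. Integrating over $x$ and using (2),
$$B(N)\le\tfrac32B(2N)+\frac{10\,\epsilon_N\Delta(N)}{\sigma N}.$$
Take $M$ as in (4) and integrate over $N\ge M$. Because $\int_M^\infty B(2N)\,dN\le\frac12\int_M^\infty B\,dN<\infty$, we obtain
$$\int_M^\infty B\,dN\le\frac{40}\sigma\,e(M)\,\Delta(M).$$

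*Step 4: conclusion.* Integrating (3), and using (4) and Step 3,
$$\Delta(M)=-\int_M^\infty\Delta'\,dN\le K\,e(M)\,\Delta(M).$$
This is impossible for large $M$, since $\Delta(M)>0$ and $e(M)\to0$. ∎

**Proof of Theorem 3.** As $\varepsilon\to0$, the shadow price tends to $0$. Uniformly in $x$,
$$s_0-u=\frac{\mu c'}{|R''(s_0)|}+O(\mu^2).$$
Since $\varepsilon=\int c'(s_0-u)$ and $\int c'=c(1)$, it follows that $s_0-u=O(\varepsilon)$ and
$$\int(s_0-u)=\frac{c(1)}{\int c'^2}\,\varepsilon+O(\varepsilon^2).$$
Also $S'(s_0)=s_0/f(\theta_0)=\theta_0$, because $G(\theta_0)=0$. Hence
$$U_\infty=S(s_0)-\theta_0\frac{c(1)}{\int c'^2}\,\varepsilon+O(\varepsilon^2).$$

The single class of quality $1$ and share $C/c(1)=s_0-\varepsilon/c(1)$ earns $R(s_0)-O(\varepsilon^2)$. As $J_\infty\le R(s_0)$, this proves the claim about revenue. It also shows that the optimal single class has $\xi R(s_0)\ge R(s_0)-O(\varepsilon^2)$, so $\xi=1-O(\varepsilon^2)$. By Lemma 2a),
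$$s=\frac{C}{c(\xi)}=s_0-\frac{\varepsilon}{c(1)}+O(\varepsilon^2),\qquad U_1=\xi S(s)=S(s_0)-\frac{\theta_0\,\varepsilon}{c(1)}+O(\varepsilon^2).$$
Subtracting gives the expansion. Its coefficient is positive because $\int c'^2>(\int c')^2$ when $c'$ is not constant. ∎

**Proof of Corollary 2.** If $c$ is linear, $u$ is constant, and by (1) it is also the unique optimal single class.

If $c$ is nonlinear and $C$ is slightly below $\bar C$, then $u$ is positive and not constant. By (1), $J_\infty(C)>J_1(C)$, and Theorems 2 and 3 give the two signs.

If $c$ is strictly convex, $u$ is strictly decreasing on its support for every $C<\bar C$. Theorem 2 then applies to every $C_0<\bar C$. ∎

The proof of Theorem 4 uses the following inequality.

**Lemma 6.** *Let $y\ge0$ be a nonzero, bounded, nonincreasing function on $[0,\infty)$ with bounded support and at most $k$ positive values. Put*
$$m_0=\int_0^\infty y,\qquad m_1=\int_0^\infty xy,\qquad m_2=\int_0^\infty y^2 .$$
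*Then $m_1m_2\ge4m_0^3/(9\eta_k)$. Equality holds for some such function $y^*$ supported in $[0,1]$.*

*Proof.* For $\lambda,\nu>0$, let $\tau(x)=(\lambda-\nu x)_+$ and $\ell=\lambda/\nu$. Suppose first that $k$ is finite. On $[0,\ell]$, the function $y$ is constant on intervals of lengths $\ell_1,\dots,\ell_k$ and zero on a final interval of length $\ell_0$. Some of these lengths may vanish. By convexity of the cube,
$$\int_0^\infty(\tau-y)^2\ge\frac{\nu^2}3\Big(\ell_0^3+2\sum_{i=1}^k(\ell_i/2)^3\Big)\ge\frac{\nu^2\ell^3}{3(2k+1)^2}.$$
Therefore
$$2\lambda m_0-2\nu m_1-m_2\le\int_0^\infty\tau^2-\int_0^\infty(\tau-y)^2\le\frac{\eta_k\lambda^3}{3\nu},$$
and this also holds for $k=\infty$. Choosing $\lambda=3m_2/(2m_0)$ and $\nu=m_2/(2m_1)$ gives the inequality.

For equality, let $y^*$ equal the mean of $1-x$ on each of the first $k$ consecutive intervals of length $2/(2k+1)$, and zero afterwards. For $k=\infty$, let $y^*=(1-x)_+$. Then $(m_0,m_1,m_2)=\eta_k(\frac12,\frac16,\frac13)$. ∎

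**Proof of Theorem 4.** Put
$$\alpha=\frac a{h_0},\qquad b=\frac1{f(1)},\qquad \Lambda=\sqrt{\frac{4\alpha b}{9\eta_k}\Big(\frac C{h_0}\Big)^3}.$$
We must show that $U_k\sim\Lambda/2$ and $C/h_0-J_k\sim2\Lambda$.

Let $\varphi(t)=t-R(t)$. As $t\to0$, we have $\varphi(t)\sim bt^2$ and $S(t)\sim bt^2/2$. On $[0,s_0]$, we have $\varphi'(t)\ge2\sigma t$ and $0\le S'(t)\le Kt$. Moreover, $c'(x)-h_0\ge x/K$ on $[0,1]$. For a feasible profile $y$, write the revenue deficit as a sum of three nonnegative terms:
$$\frac C{h_0}-J(y)=\frac{C-\int c'y}{h_0}+\int\frac{c'-h_0}{h_0}\,y+\int\varphi(y). \tag{5}$$

*Upper bound on the deficit.* Take $y(x)=\frac{\alpha t}{2b}\,y^*(x/t)$, with $t$ chosen so that $\int c'y=C$. Then $t\to0$ and $m_0\sim C/h_0$. This profile has $\alpha m_1=bm_2$ and gives equality in Lemma 6. Its deficit is therefore
$$(1+o(1))(\alpha m_1+bm_2)=(2+o(1))\Lambda .$$

*The optimal profile.* Now let $y$ be optimal, so that its deficit is at most $(2+o(1))\Lambda=O(C^{3/2})$. By (5),
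$$\int(xy+y^2)=O(C^{3/2}),\qquad\int y=\frac C{h_0}-O(C^{3/2}).$$
Put $\delta=C^{1/4}$ and $\tilde y=\min\{y,\delta\}\mathbf 1_{[0,\delta)}$. This profile has at most $k$ positive values, and $y-\tilde y\le(xy+y^2)/\delta$. Its moments, again denoted by $m_0,m_1,m_2$, therefore satisfy $m_0\sim C/h_0$.

Both the height and the support of $\tilde y$ tend to zero, so (5) yields
$$(2+o(1))\Lambda\ \ge\ \frac C{h_0}-J(y)\ \ge\ (1-o(1))(\alpha m_1+bm_2)+\sigma\int(y^2-\tilde y^2).$$
On the other hand, by Lemma 6,
$$\alpha m_1+bm_2\ge2\sqrt{\alpha m_1\cdot bm_2}\ge(2-o(1))\Lambda .$$
All these inequalities are thus asymptotically tight. It follows that the deficit is asymptotic to $2\Lambda$, that $bm_2\sim\Lambda$, and that $\int(y^2-\tilde y^2)=o(\Lambda)$. Finally,
$$U(y)=\int S(\tilde y)+O\Big(\int(y^2-\tilde y^2)\Big)\sim\frac{bm_2}2\sim\frac\Lambda2 .$$
The remaining claims hold because $\eta_k$ is strictly increasing and $\eta_1=8/9$. ∎

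**Proof of Theorem 5.** Here $R(t)=t(1-t)$, $S(t)=t^2/2$, $s_0=1/2$ and $u=(1-\mu c')_+/2$. The bound is an equality for $C\ge\bar C$, so let $C<\bar C$. The optimal single class has $s\le1/2$, $sc(\xi)=C$ and $U_1=\xi s^2/2$. Let $\bar u$ be the mean of $u$ on $[0,\xi]$. Since $U_\infty\ge\xi\bar u^2/2$, it suffices to prove that
$$\bar u\ge\frac{s}{2(1-s)} .$$

Suppose that $u=0$ almost everywhere on $(\xi,1]$, which includes the case $\xi=1$. As $c'$ is nondecreasing and $u$ is nonincreasing, Chebyshev's integral inequality gives
$$sc(\xi)=\int_0^\xi c'u\le\bar u\,c(\xi).$$
Hence $\bar u\ge s\ge s/(2(1-s))$.

Otherwise, $\xi<1$ and $\mu c'(\xi)<1$. The right derivative of $x\mapsto xR(C/c(x))$ at $\xi$ is nonpositive, which means that
$$(1-s)\frac{c(\xi)}\xi\le(1-2s)\,c'(\xi).$$
Thus $\mu c(\xi)/\xi\le(1-2s)/(1-s)$, and
$$\bar u\ge\frac12\Big(1-\mu\frac{c(\xi)}\xi\Big)\ge\frac s{2(1-s)} .$$

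For sharpness, let $c$ have slope $1$ on $[0,z]$ and slope $r>1$ on $[z,1]$. Then $u$ equals $u_1=(1-\mu)_+/2$ on the first interval and $u_2=(1-\mu r)_+/2$ on the second. A single class that exhausts the capacity and has share $t$ earns $C(1-t)$ if $t\ge C/z$. If $t\le C/z$, it earns
$$\Big(z\Big(1-\frac1r\Big)t+\frac Cr\Big)(1-t). \tag{6}$$

*The infimum.* Fix $s\in(0,1/2)$, and take $r=(1-s)/(1-2s)$ and $C=sz$. Expression (6) is uniquely maximized at $t=s=C/z$. The optimal single class therefore has quality $z$, and $U_1=zs^2/2$.

The capacity equation for $u$ is $zu_1+(1-z)ru_2=sz$. If $u_2=0$, then $u_1=s$ and $\mu r=1-s<1$, a contradiction. Thus $0<u_2=O(z)$. As $z\to0$, it follows that $\mu\to1/r$ and $u_1\to s/(2(1-s))$. Hence
$$\frac{U_\infty}{U_1}=\frac{zu_1^2+(1-z)u_2^2}{zs^2}\longrightarrow\frac1{4(1-s)^2}.$$
Now let $s\to0$.

*The supremum.* Fix $s\in(0,1/4)$, and take $r=2$, $z=s$ and $C=(1-2s)z$. Since $C/z>1/2$, the optimal single class maximizes (6). It has share $s$ and quality $z(1-s)/(2s)\in(z,1)$, so $U_1=zs(1-s)/4$.

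If $\mu\ge1/2$, then $u$ would use capacity at most $z/4<C$. Hence $\mu<1/2$, so $u_1>1/4$ and $U_\infty>z/32$. The ratio $U_\infty/U_1$ exceeds $1/(8s)$, which is unbounded as $s\to0$. ∎
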